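\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{result}[thm]{Result}

\begin{document}

\title[Optimal Data Uploading for Korobov Functions]{Approximating Korobov Functions in High Dimension with the Fewest Data Uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}

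\begin{abstract}
A quantum circuit built from signal processing gates reads its input $\bs x\in[-1,1]^d$ through rotations by the angles $\arccos x_j$. We determine how many of these data uploads are needed to approximate the unit ball of the Korobov space of order $r\ge2$ to uniform accuracy $\eps$, when each rotation angle carries noise of variance $\eta\in[0,1]$. The answer is
\[
d^{3/2}+(d/\eps)^{1/r}+\eta\Big(d^2+\frac{(d/\eps)^{2/r}}{\log(1/\eps)}\Big),
\]
up to constants independent of $d,\eps,\eta$ and a power of $\log d$ in the first term. The expression in parentheses is also the exact order for circuits that measure after every upload, so the result identifies the advantage due to quantum coherence. Without noise, the dimensional cost $d^{3/2}$ is added to the cost of accuracy, whereas for Sobolev functions it multiplies $\eps^{-1/r}$. We also prove that the optimal polynomial degree for the Korobov ball is $\Theta(d+(d/\eps)^{1/r})$.
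\end{abstract}
\maketitle

\section{Introduction}\label{intro}

High dimension is the setting in which quantum models of functions are hoped to be useful. Their approximation theory now offers explicit circuits for H\"older functions \cite{yu}, for smooth periodic functions \cite{nst}, and for continuous functions on a single qubit \cite{perez}. The resulting estimates describe the dependence on the accuracy well. They say much less about the dependence on the dimension.

Korobov spaces are a natural place to study this dependence, since bounded mixed derivatives are the classical hypothesis for weakening the curse of dimensionality \cite{bg}. Aftab and Yang \cite{ay} brought these spaces into the quantum setting. They implemented a sparse grid expansion of $f\in X^{2,p}([0,1]^d)$ by quantum signal processing (QSP) and a linear combination of unitaries (LCU). For $p\in\{2,\infty\}$ their circuit has
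\[
\cO\big(2^d\eps^{-1/2}\log^{3(d-1)/2}(1/\eps)\big)
\]
branches, each with its own data-dependent gates. It also relies on classical preprocessing of the input, and the cost of the LCU normalization is set aside. Three questions remain. Does mixed smoothness remove the exponential dependence on $d$? Does a quantum circuit outperform a classical computer with the same access to the input? Does such an advantage survive noise?

In this work, we answer all three for the number of \emph{data uploads}, that is, the number of times one run of the circuit applies the QSP signal gate to a coordinate of the input. The input is not preprocessed, and the normalization is a fixed constant. We count uploads because the total number of gates is necessarily exponential in $d$ (Remark \ref{rem:gates}), and because uploads are the scarce resource when the input is a physical signal or is produced by another quantum routine.

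\subsection{Summary of Results}\label{summary}
Let $\cK_d$ be the ball of functions on $[-1,1]^d$ whose mixed derivatives of order at most $r$ in each variable are bounded; the definition is in Section \ref{spaces}. Throughout, $r\geq2$ is an integer, $0<\eps\le1/4$, and
\begin{equation}\label{eq:N}
N:=(d/\eps)^{1/r}.
\end{equation}

\begin{result}\label{res:main}
(Informal version of Theorem \ref{thm:main}) Suppose that each upload has an angle error of variance $\eta\in[0,1]$. The least number of uploads with which every $f\in\cK_d$ can be approximated to uniform accuracy $\eps$ has order
\[
d^{3/2}+N+\eta\,d^2+\eta\,\frac{N^2}{\log(1/\eps)},
\]
except that the lower bound for the first term is $d^{3/2}/\log^{14}(2d)$. If every upload is followed by a measurement, the order is exactly $d^2+N^2/\log(1/\eps)$.
\end{result}

For the space $X^{2,\infty}([0,1]^d)$ of \cite{ay}, this gives $d^{3/2}+\sqrt{d/\eps}$ noiseless uploads, against $d^2+d/(\eps\log(1/\eps))$ without coherence (Corollary \ref{cor:ay}). The second result isolates the role of mixed smoothness.

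\begin{result}\label{res:degree}
(Informal version of Theorem \ref{thm:jackson} and Proposition \ref{prop:sobolev}) The least total degree of polynomials that approximate every $f\in\cK_d$ to accuracy $\eps$ is $\Theta(d+N)$. The Sobolev ball of order $r$ requires $\Omega(d^{3/2}\eps^{-1/r})$ uploads, even without noise.
\end{result}

The upper bounds come from a sparse Chebyshev expansion that limits how many coordinates may reach each resolution. The hardest lower bound is the one of order $d^{3/2}$, which holds already for $\eps=1/4$ and cannot be seen from polynomial degree. To prove it, we hide a system of parity constraints in the Hadamard transform of a perturbation of size about $d^{-1/2}$ per coordinate. A function with all derivatives bounded by one detects the constraints. A circuit with too few uploads does not.

These results have the following consequences.
\begin{enumerate}
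\item[(i)] The number of uploads is polynomial in $d$, and no factor $\log^{d}(1/\eps)$ appears. For noiseless circuits, the Korobov hypothesis replaces the product $d^{3/2}\eps^{-1/r}$ by the sum $d^{3/2}+N$.
\item[(ii)] Up to logarithms, coherence gives a quadratic saving in the accuracy term. In the dimension term it only improves $d^2$ to $d^{3/2}$, however large $r$ is.
\item[(iii)] At fixed accuracy, noise leaves the bound $\cO(d^{3/2})$ intact if and only if $\eta=\cO(d^{-1/2})$. In fixed dimension, it leaves the bound $\cO(\eps^{-1/r})$ intact if and only if $\eta=\cO(\eps^{1/r}\log(1/\eps))$.
\end{enumerate}

\subsection{Related Works}\label{related}
We describe the closest results and indicate which ideas we borrow.

\subsubsection{Approximation and Neural Network Literature}
Sparse grids and hyperbolic crosses are surveyed in \cite{bg,dtu}, and bounds for Smolyak's construction that are explicit in $d$ appear in \cite{ww}. For ReLU networks on classes of mixed smoothness, see \cite{md,yf}. These works count terms or parameters. Our expansion uses Smolyak's tensor products of differences, with an index set chosen to control total degree. Sampling one term of a multilevel expansion at random is a standard Monte Carlo device \cite{rg}. The exponent $2/r$ for measured uploads has a univariate precedent in the simulation of coins \cite{hnp}. Our Sobolev bound uses Lorentz's packing argument, recalled in \cite{ivx}.

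\subsubsection{Quantum Computing Literature}
Jing, Wang, Yu and Zhang \cite{jing} implement multivariate trigonometric polynomials with one query per unit of degree in each variable. Their normalization is governed by a sum over coefficients and can be exponential in $d$. Wang et al.\ \cite{wang} implement every bounded polynomial of total degree $D$ in $d$ variables at normalization $2$ with $\cO(dD)$ queries, using corrected values on a Fourier grid. Our estimators use a similar correction. Even with the optimal degree from Result \ref{res:degree}, their theorem gives only $\cO(d^2+dN)$ uploads for $\cK_d$. Their matching lower bound is for exact implementation, and at constant error it reduces to $\Omega(D)$.

Gonon, Jacquier and Mordarski \cite{gjm} prove upper bounds for approximation by noisy quantum neural networks. In metrology, it is well known that dephasing destroys the Heisenberg rate, and that this can be proved by simulating the noisy gate from classical samples \cite{dkg}. We use that observation at complex angles.

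The counting polynomial with random right-hand sides in Section \ref{dimension} is an idea of Ambainis and Belovs \cite{ab}, who used it to separate degree from quantum query complexity. Sum constraints on a hidden matching of triples were studied by Belovs and Rosmanis \cite{br}. We track the Fourier support of a purified input as in \cite{zhandry}, and we evaluate the output of a circuit on matrices in the spirit of \cite{abp}. The additional difficulty here is that the hard function must have bounded mixed derivatives. We achieve this by spreading each hidden bit over all coordinates, so that every upload involves all the hidden bits.

\subsection{Organization}
Section \ref{prelims} fixes the function classes and the circuit model, and provides the phase estimation routine. Section \ref{main} proves the upper bounds, then the lower bounds, and then combines them. Section \ref{conclusion} lists open problems.

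\section{Preliminaries}\label{prelims}
Section \ref{notation} sets the notation and Section \ref{functions} collects facts from function theory. Sections \ref{circuits} and \ref{algorithms} describe the circuits and the two subroutines that we use.

\subsection{Notation}\label{notation}
Points of the cube and multi-indices are written in bold, and $\bs1=(1,\dots,1)$. We put $\T=\R/2\pi\mathbb Z$ and represent its elements in $[-\pi,\pi]$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. For a matrix $B$, we write $\|B\|$ for the operator norm and $\operatorname{Im}B=(B-B^\dagger)/2i$. The Pauli matrices are $\sigma_X,\sigma_Y,\sigma_Z$. All constants, including those implicit in $\cO,\Omega,\Theta$, depend only on $r$ and on the parameter $\gamma$ introduced below.

\subsection{Function Theory}\label{functions}

\subsubsection{Polynomials}
We use three classical facts; see \cite{boas}, \cite{dl} and \cite[Section 3.4]{rs}, respectively.
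\begin{enumerate}
\item[(i)] \emph{Bernstein's inequality.} If $\psi$ is a finite linear combination of functions $e^{i\omega u}$ with $\omega\in[-n,n]$, then $\sup_\R|\psi'|\le n\sup_\R|\psi|$.
\item[(ii)] \emph{Jackson kernels.} For every $n\ge1$ there is an even probability density on $\T$ that is a trigonometric polynomial of degree at most $n$ and has second moment $\cO(n^{-2})$. We write $\mathcal J_n$ for convolution with it.
\item[(iii)] \emph{Walsh's coincidence theorem.} If $q$ is symmetric and multi-affine and $z_1,\dots,z_n$ lie in the closed unit disc, then $q(z_1,\dots,z_n)=q(z,\dots,z)$ for some $z$ in that disc.
\end{enumerate}
If $P$ is convolution with a symmetric probability measure on $\T$ of second moment at most $\delta^2$, then Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|(I-P)\psi\|_\infty\le\delta\|\psi'\|_\infty,\qquad \|(I-P)\psi\|_\infty\le\tfrac12\delta^2\|\psi''\|_\infty.
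\end{equation}

\subsubsection{Function Spaces}\label{spaces}
Fix $\gamma\ge1$. The Korobov ball and the Sobolev ball are
\begin{align*}
\cK_d&=\{f:[-1,1]^d\to\R:\ \|D^{\bs k}f\|_\infty\le\gamma^{\|\bs k\|_1}\text{ whenever }\|\bs k\|_\infty\le r\},\\
\cS_d&=\{f:[-1,1]^d\to\R:\ \|D^{\bs k}f\|_\infty\le\gamma^{\|\bs k\|_1}\text{ whenever }\|\bs k\|_1\le r\}.
\end{align*}
Derivatives are weak derivatives, and $\bs k=\bs0$ is included. The choice $\gamma=1$ gives the usual unit balls. Dilation and mollification show that functions smooth on a neighborhood of the cube are uniformly dense in each ball.

For such a smooth $f\in\cK_d$, put $G(\bs\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$. The chain rule, applied to one variable at a time, gives a constant $\Gamma$ such that
\begin{equation}\label{eq:G}
\|D^{\bs k}G\|_\infty\le\Gamma^{\|\bs k\|_1}\qquad\text{whenever }\|\bs k\|_\infty\le r.
\end{equation}
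For complex-valued $\psi\in C^r(\T)$, let $\|\psi\|_*=\max_{0\le k\le r}\Gamma^{-k}\|\psi^{(k)}\|_\infty$. If $\Lambda_1,\dots,\Lambda_d$ are linear functionals with $|\Lambda_i\psi|\le w_i\|\psi\|_*$, then
\begin{equation}\label{eq:tensor}
|(\Lambda_1\otimes\dots\otimes\Lambda_d)G|\le w_1\cdots w_d .
\end{equation}
Indeed, $\Lambda_d$ commutes with derivatives in the other variables. It therefore maps $G$ to $w_d$ times a function of $d-1$ variables that satisfies \eqref{eq:G}, and \eqref{eq:tensor} follows by induction.

\subsection{Quantum Circuits}\label{circuits}

\subsubsection{Uploads}
The QSP signal gate is $W(x)=e^{i\arccos(x)\sigma_X}$. Put $\theta_j=\arccos x_j$. An \emph{upload} is one application of
\begin{equation}\label{eq:upload}
O(\bs\theta)=\ket0\!\bra0\otimes I+\sum_{j=1}^d\ket j\!\bra j\otimes e^{i\theta_j\sigma_X}
\end{equation}
to an index register and a signal qubit. This is the standard indexed access, also used in \cite{wang}. A gate $W(x_j)^{\pm1}$, controlled or not, costs one upload. At \emph{noise level} $\eta\in[0,1]$, the $t$-th upload is $O(\bs\theta+\xi_t\bs1)$, where the $\xi_t$ are independent centered Gaussians of variance $\eta$. For a single gate $W(x_j)$, this is dephasing about its rotation axis.

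A circuit with $Q$ uploads has the form
\[
U(\bs x)=U_Q\,O(\bs\theta+\xi_Q\bs1)\,U_{Q-1}\cdots U_1\,O(\bs\theta+\xi_1\bs1)\,U_0 .
\]
The $U_t$ are arbitrary noiseless unitaries on any finite number of qubits. They may depend on the target function and on $\eta$, but not on $\bs x$ or on the $\xi_t$. The \emph{output} is
\begin{equation}\label{eq:output}
g(\bs x)=2\,\E\bra0U^\dagger(\bs x)Z^{(1)}U(\bs x)\ket0,
\end{equation}
where $Z^{(1)}$ is $\sigma_Z$ on the first qubit. Since the normalization is the constant $2$, the output can be read to accuracy $\eps$ from $\cO(\eps^{-2})$ runs in every dimension. For a class $\mathcal C$, let $Q_\eta(\mathcal C,\eps)$ be the least $Q$ such that every $f\in\mathcal C$ is within uniform distance $\eps$ of the output of a circuit with $Q$ uploads.

\subsubsection{Incoherent Circuits}
An \emph{incoherent circuit} is a randomized classical algorithm that performs $Q$ experiments. In each one it prepares a pure state, applies one noiseless upload, and makes a measurement with finitely many outcomes. The state and the measurement may depend on earlier outcomes, but no quantum state is kept between experiments. The algorithm returns a number in $[-2,2]$, and its output is the expectation of this number. We denote the corresponding complexity by $Q_{\mathrm{inc}}(\mathcal C,\eps)$.

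In both models, the output is a trigonometric polynomial in $\bs\theta$ whose frequencies have $\ell^1$ norm at most $2Q$. We denote it by $\Psi(\bs\theta)$.

\begin{remark}\label{rem:gates}
The number of two-qubit gates cannot be polynomial in $d$. Take the multi-affine extension of any function $\{\pm1\}^{\lfloor d/2\rfloor}\to\{\pm1\}$ and substitute $\sin(x_{2i-1}+x_{2i})$ for its $i$-th variable. By Bernstein's inequality, the result lies in $\cK_d$. This gives $2^{2^{\lfloor d/2\rfloor}}$ functions at mutual distance $2$, and the usual count of circuits with rounded gates shows that some of them need $2^{\Omega(d)}$ gates.
\end{remark}

\subsection{Quantum Algorithms}\label{algorithms}

\subsubsection{Linear Combinations by Sampling}\label{sampling}
Our constructions draw a label from a finite set, run a circuit that depends on the label, measure, and return a number in $[-2,2]$ computed from the label and the outcome. Such a procedure has the form \eqref{eq:output}. As in the LCU method, the label is prepared in superposition and controls the index register, so all branches share the same uploads. A branch that has finished sets the index to $0$. The expected return value is $2\langle H\rangle$ for an observable $H$ with $\|H\|\le1$, and the measurement $\{(I\pm H)/2\}$ is realized by a unitary followed by a measurement of $Z^{(1)}$. The cost is the largest number of uploads in any branch.

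\subsubsection{Phase Estimation}
The rate in the next lemma is familiar from metrology. We include a proof because we need the law of the error to be exactly symmetric and independent of the angle.

\begin{lem}\label{lem:phase}
Let $0<\delta\le1$, and let $\theta$ be one of the angles $\theta_j$. With $\cO(\delta^{-1}+\eta\delta^{-2})$ uploads at noise level $\eta$, one can produce $\varphi\in\T$ such that the law of $\varphi-\theta$ is symmetric, does not depend on $\bs\theta$, and has second moment at most $\delta^2$. An incoherent circuit can do so with $\cO(\delta^{-2})$ uploads.
\end{lem}

\begin{proof}
Prepare the uniform superposition of $\ket a$, $0\le a\le b$, and put the signal qubit in the $+1$ eigenstate of $\sigma_X$. For $t=1,\dots,b$, make one upload with index $j$ if $a\ge t$ and index $0$ otherwise, and then uncompute the index. The resulting density matrix has entries $(b+1)^{-1}e^{i(a-a')\theta-\eta|a-a'|/2}$. Apply the measurement $\ket\varphi\!\bra\varphi\,d\varphi/2\pi$, where $\ket\varphi=\sum_ae^{ia\varphi}\ket a$. The error $u=\varphi-\theta$ satisfies
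\begin{equation}\label{eq:fejer}
\E e^{i\nu u}=\Big(1-\frac{|\nu|}{b+1}\Big)_+e^{-\eta|\nu|/2},\qquad\nu\in\mathbb Z .
\end{equation}
We combine independent runs in two ways. Both commute with rotations and reflections of $\T$, so the error remains symmetric and independent of $\theta$.

\emph{Averaging.} Suppose that an estimator has error $u$ with $\rho=\E\cos u\ge1/4$. Given $s$ copies, return $\arg\sum_le^{i\varphi_l}$, or $\varphi_1$ if the sum vanishes. Put $Y=s^{-1}\sum_le^{iu_l}$. The new error is at most $\pi|Y-\rho|/\rho$ in absolute value, and $\E|Y-\rho|^2=(1-\rho^2)/s\le\E u^2/s$. The new second moment is therefore at most $16\pi^2\E u^2/s$. For $b=1$, \eqref{eq:fejer} gives $\rho\ge1/4$, so $\cO(\delta^{-2})$ uploads suffice. In this case each measurement is a random choice of a two-outcome measurement, which proves the incoherent statement.

\emph{Selection.} Take $b=\lfloor1/\max\{\delta,\eta\}\rfloor$. The law \eqref{eq:fejer} is the convolution of a Fej\'er kernel and a Poisson kernel, and $\eta b\le1$. Hence $\Prob(|u|>t)=\cO(1/(bt))$. Among five runs, select the first that minimizes the distance to its second nearest neighbor. If three runs lie within $t$ of $\theta$, the selected one lies within $3t$ of $\theta$. Its error thus has tail $\cO((bt)^{-3})$ and second moment at most $C/b^2$.

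If $C/b^2\le1$, then $\rho\ge1/2$ for the selected run, and we average $\lceil16\pi^2C/(b\delta)^2\rceil$ copies. The cost is $\cO(b+b^{-1}\delta^{-2})=\cO((\delta+\eta)\delta^{-2})$. Otherwise $\delta+\eta=\Omega(1)$, and the bound $\cO(\delta^{-2})$ already has this order.
\end{proof}

\section{Main Results}\label{main}
Section \ref{expansion} constructs the approximating polynomial and Section \ref{implementation} implements it. Sections \ref{diagonal} and \ref{dimension} contain the lower bounds. Section \ref{rates} assembles the theorems.

\subsection{A Sparse Chebyshev Expansion}\label{expansion}
Let $A_n=I-(I-\mathcal J_n)^r$. This operator maps into the trigonometric polynomials of degree at most $n$, preserves even functions, and has norm at most $1+2^r$ on $C(\T)$. Applying the first inequality in \eqref{eq:taylor} $r$ times gives $\|(I-A_n)\psi\|_\infty=\cO(n^{-r})\|\psi\|_*$.

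Fix an integer $n_0\ge1$. Put $n_j=2^jn_0$, $\Delta_0=A_{n_0}$, and $\Delta_j=A_{n_j}-A_{n_{j-1}}$ for $j\geq1$. There is a constant $C_1\ge1$ such that, with $a_j=C_1n_j^{-r}$,
\begin{equation}\label{eq:levels}
\|\Delta_j\psi\|_\infty\le\tfrac12a_j\|\psi\|_*,\qquad\|A_{n_{j-1}}\psi\|_\infty\le(1+a_j)\|\psi\|_*\qquad(j\ge1).
\end{equation}
For a multi-index $\bs\ell$, let $G_{\bs\ell}=(\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_d})G$. This function is even in every angle, so it is a linear combination of products of Chebyshev polynomials in $\bs x$, of degree at most $n_{\ell_i}$ in $x_i$. The series $\sum_{\bs\ell}G_{\bs\ell}$ converges absolutely and uniformly by \eqref{eq:tensor}. Its sum is $G$, because $A_n$ tends to the identity on each exponential.

Put $h_j=da_j$, and let $J\ge0$ be the least integer with $h_{J+1}\le\eps/6$. Then
\begin{equation}\label{eq:J}
J=0\qquad\text{or}\qquad n_J=\Theta(N).
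\end{equation}
Set $M_j=0$ for $j>J$, and
\begin{equation}\label{eq:M}
M_j=\Big\lceil6h_j+\frac{(r+1)(J+1-j)}{\log_2(2+1/h_j)}\Big\rceil\qquad(1\le j\le J).
\end{equation}
Our index set allows at most $M_j$ coordinates to reach level $j$:
\[
\mathcal A=\{\bs\ell:\ \#\{i:\ell_i\ge j\}\le M_j\text{ for every }j\ge1\}.
\]

\begin{prop}\label{prop:expansion}
For every $n_0\ge1$ and every smooth $G$ satisfying \eqref{eq:G},
\[
\Big\|G-\sum_{\bs\ell\in\mathcal A}G_{\bs\ell}\Big\|_\infty\le\frac{5\eps}6 .
\]
\end{prop}

\begin{proof}
Group the indices $\bs\ell\notin\mathcal A$ by the largest $j$ at which the defining condition fails. Let $E_j$ be the uniform norm of the sum over the $j$-th group. Membership in this group depends only on the set $U=\{i:\ell_i\ge j\}$ and on the entries $\ell_i$ with $i\in U$. The other entries range freely over $\{0,\dots,j-1\}$, and summing over them produces $A_{n_{j-1}}$ in each coordinate outside $U$. We have $|U|>M_j$ and $\sum_{l\ge j}a_l/2\le a_j$. Thus \eqref{eq:tensor} and \eqref{eq:levels} give
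\begin{equation}\label{eq:Ej}
E_j\le\sum_{u>M_j}\binom du a_j^u(1+a_j)^{d-u}\le e^{2h_j}\frac{h_j^{M_j+1}}{(M_j+1)!}.
\end{equation}
For $j>J$ we have $h_j\le1/24$, and so $\sum_{j>J}E_j\le2h_{J+1}$.

For $j\le J$, apply the inequality $h^M/M!\le z^{-M}e^{zh}$ with $z=2+1/h_j$. By \eqref{eq:M}, $M_j\log_2z\ge6h_j+(r+1)(J+1-j)$. Since $e^4<2^6$,
\[
E_j\le h_je^{4h_j+1}z^{-M_j}\le e\,h_j2^{-(r+1)(J+1-j)}=e\,h_{J+1}2^{-(J+1-j)}.
\]
These terms sum to at most $3h_{J+1}$, so the total error is at most $5h_{J+1}\le5\eps/6$.
\end{proof}

It is essential to sum the low levels before taking norms. For bounded $n_0$, estimating each $G_{\bs\ell}$ separately would introduce a factor exponential in $d$.

\subsection{Implementing the Expansion}\label{implementation}
We first estimate $\Delta_j\psi$ without bias in one variable.

\begin{lem}\label{lem:estimators}
For every $j\ge0$ there is a procedure with $q_j$ uploads of one angle $\theta$ that returns a random linear functional $\Lambda_j$ such that
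\[
\E\,\Lambda_j\psi=(\Delta_j\psi)(\theta),\qquad|\Lambda_j\psi|\le w_j\|\psi\|_*\qquad\text{for all }\psi\in C^r(\T).
\]
The weights and costs are
\begin{align*}
w_0&=1+\cO(n_0^{-2}),&q_0&=\cO(n_0+\eta n_0^2),\\
w_j&=2^ja_j,&q_j&=\cO(n_j+\eta n_j^2/j)\qquad(j\ge1).
\end{align*}
Incoherent procedures attain the same weights with $q_0=\cO(n_0^2)$ and $q_j=\cO(n_j^2/j)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:phase} with $\delta=1/n$, and let $P$ be convolution with the law of the error. By \eqref{eq:taylor} and Bernstein's inequality, $I-P$ has norm at most $1/2$ on the trigonometric polynomials of degree at most $n$. Hence $P$ is invertible on that space, with $\|P^{-1}\|\le2$. For each such polynomial $p$ we have $\E(P^{-1}p)(\varphi)=p(\theta)$.

For $j=0$, take $n=n_0$ and $\Lambda_0\psi=(P^{-1}A_{n_0}\psi)(\varphi)$. Convolutions commute, so
\[
P^{-1}A_{n_0}\psi=A_{n_0}\psi+P^{-1}A_{n_0}(I-P)\psi .
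\]
By \eqref{eq:levels} and \eqref{eq:taylor}, the uniform norm of the right side is at most $\big(1+a_1+(1+2^r)\Gamma^2n_0^{-2}\big)\|\psi\|_*$.

For $j\ge1$, we use $j$ coarse estimates in place of one fine estimate. Take $n=\lceil n_j/j\rceil\le2n_j/j$ and $p=\Delta_j\psi$. Then $e^{ijn\theta}p(\theta)$ is a polynomial in $z=e^{i\theta}$ of degree at most $2jn$, bounded by $\|p\|_\infty$ on the unit disc. It is the diagonal restriction of a unique symmetric multi-affine polynomial in $2jn$ variables. By Walsh's theorem, the latter is bounded by $\|p\|_\infty$ on the polydisc.

Split its variables into $j$ groups of size $2n$, set those of the $l$-th group equal to $e^{iu_l}$, and multiply by $e^{-in(u_1+\dots+u_j)}$. We obtain a trigonometric polynomial $\tilde p(u_1,\dots,u_j)$ that depends linearly on $p$, has degree at most $n$ in each variable, and satisfies
\[
\|\tilde p\|_\infty\le\|p\|_\infty,\qquad\tilde p(\theta,\dots,\theta)=p(\theta).
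\]
With independent estimates $\varphi_1,\dots,\varphi_j$, put $\Lambda_j\psi=((P^{-1})^{\otimes j}\tilde p)(\varphi_1,\dots,\varphi_j)$. This is unbiased, and it is bounded by $2^j\|p\|_\infty\le w_j\|\psi\|_*$. The cost is $j\cdot\cO(n+\eta n^2)$, or $j\cdot\cO(n^2)$ in the incoherent case.
\end{proof}

\begin{prop}\label{prop:upper}
We have
\[
Q_\eta(\cK_d,\eps)=\cO\Big(d^{3/2}+N+\eta d^2+\frac{\eta N^2}{\log(1/\eps)}\Big),\qquad
Q_{\mathrm{inc}}(\cK_d,\eps)=\cO\Big(d^2+\frac{N^2}{\log(1/\eps)}\Big).
\]
\end{prop}

\begin{proof}
At the price of an error $\eps/6$, we may assume that $f$ is smooth. Since $r\ge2$, there is a constant $C_2\ge C_1$ with $\sum_{j\ge0}w_j\le1+C_2n_0^{-2}$. Choose $n_0=\lceil\sqrt{2C_2d}\,\rceil$, and put $w_{\bs\ell}=\prod_iw_{\ell_i}$. Then
\[
\sum_{\bs\ell}w_{\bs\ell}\le\Big(1+\frac1{2d}\Big)^d<2 .
\]
Draw $\bs\ell\in\mathcal A$ with probability $w_{\bs\ell}/2$, and return $0$ with the remaining probability. For each $i$, run the procedure of Lemma \ref{lem:estimators} at level $\ell_i$ on $\theta_i$, obtaining a functional $\Lambda^{(i)}$. Return
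\[
\frac2{w_{\bs\ell}}\operatorname{Re}\,(\Lambda^{(1)}\otimes\dots\otimes\Lambda^{(d)})G .
\]
This number lies in $[-2,2]$ by \eqref{eq:tensor}. The functionals are independent given $\bs\ell$, and each involves a fixed finite set of Fourier coefficients. The expected return value is therefore $\sum_{\bs\ell\in\mathcal A}G_{\bs\ell}(\bs\theta)$. By Proposition \ref{prop:expansion} and Section \ref{sampling}, we have a circuit with error at most $\eps$.

Every branch makes at most $dq_0+\sum_{j=1}^JM_jq_j$ uploads, and $dq_0=\cO(d^{3/2}+\eta d^2)$. Suppose that $J\ge1$. Our choice of $n_0$ gives $h_j\le2^{-j}$, so $M_j=\cO(J/j)$ by \eqref{eq:M}. Hence
\[
\sum_{j=1}^JM_jq_j=\cO\Big(\sum_{j=1}^J\frac Jj\Big(n_j+\frac{\eta n_j^2}j\Big)\Big)=\cO\Big(N+\frac{\eta N^2}J\Big).
\]
If $N\le d$, then $N^2/J\le d^2$. If $N>d$, then $2^J=n_J/n_0=\Omega(\sqrt N)$, so $J=\Omega(\log N)=\Omega(\log(1/\eps))$. This proves the first bound. The same count with the incoherent costs proves the second.
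\end{proof}

\subsection{Lower Bounds from the Diagonal}\label{diagonal}
Three of the four terms are forced by inputs of the form $(s,\dots,s)$.

\begin{lem}\label{lem:growth}
Let $\zeta(u)=\Psi(u\bs1)$ for a circuit with $Q$ uploads at noise level $\eta>0$. Then
\[
|\zeta(u+iv)|\le2\exp\big(Qv^2/(2\eta)\big)\qquad(u,v\in\R).
\]
For an incoherent circuit, the same bound holds with $\eta=1/4$.
\end{lem}

\begin{proof}
Let $\phi$ be the Gaussian density of variance $\eta$. On the diagonal, a noisy circuit depends on $u$ only through the numbers $u+\xi_t$. Hence $\zeta(u)=\int H(y)\prod_{t=1}^Q\phi(y_t-u)\,dy$ for a function $H$ with $|H|\le2$. This formula extends to complex $u$, and $|\phi(y-u-iv)|=\phi(y-u)e^{v^2/(2\eta)}$.

For the incoherent case, write $O(u\bs1)=e^{iuK}$, where $K$ is Hermitian and $\|K\|\le1$. Consider one experiment, with state $\chi$ and measurement $\{M_\omega\}$. Its outcome probabilities extend to the entire functions $\bra\chi e^{-izK}M_\omega e^{izK}\ket\chi$. At $z=u+iv$, the Cauchy--Schwarz inequality bounds the sum of their moduli by
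\[
\|e^{vK}\chi\|\,\|e^{-vK}\chi\|\le\cosh2v\le e^{2v^2}.
\]
Fix the random choices of the algorithm and apply this bound at each of the $Q$ levels of its decision tree. Then average over the random choices.
\end{proof}

\begin{prop}\label{prop:diagonal}
We have
\[
Q_\eta(\cK_d,\eps)=\Omega\Big(d+N+\eta d^2+\frac{\eta N^2}{\log(1/\eps)}\Big),\qquad
Q_{\mathrm{inc}}(\cK_d,\eps)=\Omega\Big(d^2+\frac{N^2}{\log(1/\eps)}\Big).
\]
\end{prop}

\begin{proof}
Suppose that $Q$ uploads suffice for $\cK_d$. The function $x_1$ shows that $Q\ge1$. The two functions
\begin{equation}\label{eq:tests}
\cos\Big(\sum_{j=1}^d(x_j-\tfrac12)\Big),\qquad\frac{2\eps}d\sum_{j=1}^d\cos\Big(\big(\tfrac d{2\eps}\big)^{1/r}(x_j-\tfrac12)\Big)
\end{equation}
belong to $\cK_d$ with $\gamma=1$. At $(s,\dots,s)$ each equals $a\cos(n(s-\frac12))$, where $(a,n)=(1,d)$ or $(a,n)=(2\eps,2^{-1/r}N)$. Put $\lambda=\log(4/a)>1$. It suffices to prove that $Q=\Omega(n+\eta n^2/\lambda)$ in both cases.

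Let $\zeta$ be the diagonal restriction of an approximating circuit. Since $a\ge2\eps$, we have $\zeta(\pi/3)\ge a/2$. For $0<v\le1/5$, the cosine maps $[\pi/3-v,\pi/3+v]$ onto a subinterval of $[1/4,3/4]$ of length at least $v$. The output has the sign of the target at each of its extrema. Hence $\zeta$ has at least $nv/\pi-2$ zeros within distance $v$ of $\pi/3$. A nonzero trigonometric polynomial of degree at most $2Q$ has at most $4Q$ zeros in a period. Taking $v=1/5$ and using $Q\ge1$, we get $Q=\Omega(n)$.

Now let $\eta>0$ and $v=4\pi\lambda/n$. If $v>1/5$, then $\eta n^2/\lambda=\cO(n)$ and we are done. Otherwise, Jensen's formula on the disc of radius $ev$ about $\pi/3$, together with Lemma \ref{lem:growth}, gives
\[
4\lambda-2\le\lambda+\frac{Qe^2v^2}{2\eta}.
\]
Thus $Q=\Omega(\eta\lambda/v^2)=\Omega(\eta n^2/\lambda)$. The incoherent case is the same argument with $\eta=1/4$.
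\end{proof}

\subsection{The Lower Bound in the Dimension}\label{dimension}
We construct two distributions on $\{\pm1\}^d$ that a very smooth function distinguishes, and then show that circuits do not. In this subsection $d=2^L$ is sufficiently large, and
\begin{equation}\label{eq:parameters}
k=10L,\qquad m=2kL,\qquad n=k\Big\lfloor\frac d{kmL^6}\Big\rfloor,\qquad\kappa=\frac{L^2}{\sqrt d}.
\end{equation}
Thus $n=\Theta(d/L^8)$, $\kappa^2d=L^4$, and $\kappa^2nm\le L^{-2}$.

\subsubsection{Two Distributions}
The hidden variable is a sign matrix $y\in\{\pm1\}^{n\times m}$. Each $k$-element set $e$ of rows carries a label $c_e\in\{\pm1\}^m$, to be chosen below. We say that $y$ \emph{satisfies} $e$ if $\prod_{i\in e}y_{il}=c_{el}$ for every $l$.

Under the \emph{null law}, $y$ is uniform. Under the \emph{planted law}, we draw a uniform partition $\cP$ of the rows into blocks of size $k$, and then a uniform $y$ that satisfies every block. Given $\cP$, distinct blocks are independent, and any $k-1$ rows of a block are independent and uniform.

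Let $S$ consist of $nm$ columns of the $d\times d$ Hadamard matrix with entries $\pm1$, so that $S^\top S=dI$. Regarding $y$ as a vector, put
\[
\alpha(y)=\kappa Sy\in\R^d .
\]
Given $y$, draw independent signs $b_1,\dots,b_d$ with means $\sin\alpha_j(y)$. Let $\mu_0$ and $\mu_1$ be the distributions of $b$ under the null and planted laws. The measure $\mu_0$ does not depend on the labels.

\begin{lem}\label{lem:function}
The labels can be chosen so that the following holds. There is a function $F:\R^d\to[-1,1]$ with
\[
\int F\,d\mu_1-\int F\,d\mu_0\ge\frac32
\]
that is a finite linear combination of exponentials $e^{i\omega\cdot b}$ with $\|\omega\|_\infty\le\tau$, where $\tau=\Theta(L^2/\sqrt d)$.
\end{lem}

\begin{proof}
For $z\in[-1,1]^{n\times m}$, define
\[
\Phi_e(z)=\prod_{l=1}^m\frac{1+c_{el}\prod_{i\in e}z_{il}}2,\qquad\Phi(z)=\sum_e\Phi_e(z),
\]
where the sum is over all $k$-element sets of rows. Each $\Phi_e$ is multi-affine and takes values in $[0,1]$. At a sign matrix, $\Phi$ counts the satisfied sets. For $b\in\R^d$, put
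\[
\hat y(b)=\frac{S^\top b}{\kappa d},\qquad z(b)=\sin\Big(\frac\pi2\hat y(b)\Big),
\]
where the sine acts entrywise.

Choose the labels independently and uniformly. There are at most $d^k=2^{m/2}$ sets $e$. A fixed $y$ satisfies them independently, each with probability $2^{-m}$. Hence $\Prob(\Phi(y)\ge3n)\le2^{-3nm/2}$, and the probability that this happens for some $y$ is at most $2^{-nm/2}$. Also, $\Phi(z)$ has expectation at most $2^{-m/2}$ for every fixed $z$. By multi-affinity and Markov's inequality, we can fix labels for which
\begin{equation}\label{eq:labels}
0\le\Phi\le3n\ \text{ on }[-1,1]^{n\times m},\qquad\int\Phi(z(b))\,d\mu_0(b)\le1 .
\end{equation}

Next consider the planted law. The entries of $y$ are uniform and $6$-wise independent, so $\E\alpha_j^6\le15(\kappa^2nm)^3$. We have $\E[\hat y\mid y]-y=S^\top(\sin\alpha-\alpha)/(\kappa d)$, and each entry of $\hat y$ has conditional variance at most $1/(\kappa^2d)$. Using $\|S\|^2=d$ and $|\sin t-t|\le|t|^3/6$, we obtain
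\[
\E\|\hat y-y\|_2^2\le\frac{nm}{\kappa^2d}+\frac{15}{36}\kappa^4(nm)^3\le\frac{2nm}{L^4}.
\]
Since $y_{il}=\pm1$, we have $|z_{il}-y_{il}|\le2|\hat y_{il}-y_{il}|^2$. Therefore $\E\|z-y\|_1\le4nm/L^4=o(n/k)$. The $n/k$ blocks are disjoint and are satisfied by $y$, and each $\Phi_e$ is $1$-Lipschitz in the $\ell^1$ norm of its own variables. It follows that $\Phi(z)\ge n/k-\|z-y\|_1$. Thus $\Phi(z(b))\ge n/(2k)$ with $\mu_1$-probability $1-o(1)$.

Define
\[
F(b)=1-2\Big(1-\frac{\Phi(z(b))}{3n}\Big)^{18k}.
\]
By \eqref{eq:labels}, $|F|\le1$ on $\R^d$ and $\int F\,d\mu_0\le-1+12k/n$. On the other hand, $\int F\,d\mu_1\ge1-2e^{-3}-o(1)$. This gives the gap. Finally, $F$ is a polynomial of degree at most $18k^2m$ in the entries of $z(b)$, whose frequencies have $\ell^\infty$ norm $\pi/(2\kappa d)$. We may take $\tau=9\pi k^2m/(\kappa d)$.
\end{proof}

\subsubsection{A Matrix Model}
We now express $\mu_1-\mu_0$, magnified by a factor $d$, through commuting matrices that are almost Hermitian.

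\begin{lem}\label{lem:model}
For any labels, there are commuting matrices $B_1,\dots,B_d$ and unit vectors $e_0,e_1$ such that $B_j^2=I$, $\|\operatorname{Im}B_j\|=\cO(L^{13}/d)$, and
\begin{equation}\label{eq:model}
\langle e_1,p(B)e_0\rangle=d\Big(\int p\,d\mu_1-\int p\,d\mu_0\Big)
\end{equation}
for every polynomial $p$ in $d$ variables.
\end{lem}

\begin{proof}
\emph{Step 1: Purification.} Let $\mathcal H_0$ be the $L^2$ space of $(\mathbb C^2)^{\otimes d}$-valued functions of $y$ under the null law. Let $\mathcal H_1$ be the corresponding space of functions of $(\cP,y)$ under the planted law. On both spaces, define
\begin{equation}\label{eq:Z}
Z_j=\cos\alpha_j\,\sigma_X^{(j)}+\sin\alpha_j\,\sigma_Z^{(j)}=e^{i\alpha_j}Y_j+e^{-i\alpha_j}Y_j^\dagger,
\end{equation}
where $Y_j=(\sigma_X^{(j)}-i\sigma_Z^{(j)})/2$ acts on the $j$-th qubit and has norm at most $1$. The $Z_j$ are commuting Hermitian involutions. Let $v_0\in\mathcal H_0$ and $v_1\in\mathcal H_1$ be the constant function $\ket{0\cdots0}$. Since $\bra0Z_j\ket0=\sin\alpha_j$,
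\begin{equation}\label{eq:spectral}
\langle v_a,p(Z)v_a\rangle=\int p\,d\mu_a\qquad(a=0,1).
\end{equation}
In particular, $\|p(Z)v_0\|=\|p\|_{L^2(\mu_0)}$. Put $\cF_q=\{p(Z)v_0:\deg p\le q\}$ and
\[
R=\lfloor n/(200L^4)\rfloor=\Theta(d/L^{12}).
\]
Every $\psi\in\mathcal H_0$ has a Walsh expansion $\sum_T\hat\psi(T)\chi_T$ with vector coefficients. Here $T$ ranges over sets of matrix positions, and $\chi_T(y)=\prod_{(i,l)\in T}y_{il}$.

\emph{Step 2: Vectors in $\cF_R$ involve few hidden bits.} We claim that if $\psi\in e^{it\alpha_j}\cF_R$ for some $j$ and some $|t|\le1$, then
\begin{equation}\label{eq:tail}
\sum_{|T|>n/16}\|\hat\psi(T)\|^2\le d^{-10}\|\psi\|^2 .
\end{equation}
Write $\psi=e^{it\alpha_j}p(Z)v_0$, where $p(b)=\sum_{|I|\le R}p_I\prod_{i\in I}b_i$.

We first bound the coefficients of $p$. By Hoeffding's inequality, the event $\|\alpha(y)\|_\infty\le1/2$ has null probability at least $1-2de^{-L^2/8}\ge1/4$. Fix $y$ in this event, and put $\beta_i=\sin\alpha_i(y)$. The functions $\prod_{i\in I}(b_i-\beta_i)/(1-\beta_i^2)^{1/2}$ with $|I|\le R$ are orthonormal for the conditional law of $b$, and their span contains $p$. There are at most $(d+1)^R$ of them, and the monomial coefficients of each have absolute sum at most $2^R$. By the Cauchy--Schwarz inequality, $\sum_I|p_I|\le d^R\,\E[|p|^2\mid y]^{1/2}$. Squaring and averaging over the event gives
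\[
\sum_I|p_I|\le2d^R\|p\|_{L^2(\mu_0)}=2d^R\|\psi\| .
\]

Now expand each $Z_i$ by \eqref{eq:Z}. This writes $\psi$ as a sum of functions $e^{iw\cdot\alpha(y)}$ with vector coefficients. The norms of the coefficients sum to at most $2(2d)^R\|\psi\|$, and $\|w\|_2\le\sqrt R+1\le2\sqrt R$. We have $w\cdot\alpha(y)=\omega\cdot y$ with $\omega=\kappa S^\top w$, so $\|\omega\|_2^2\le4L^4R$. The Walsh coefficients $\hat c(T)$ of $e^{i\omega\cdot y}=\prod(\cos\omega_{il}+iy_{il}\sin\omega_{il})$ satisfy
\[
\sum_T2^{|T|}|\hat c(T)|^2=\prod(1+\sin^2\omega_{il})\le e^{4L^4R}.
\]
By the triangle inequality, the part of $\psi$ with $|T|>n/16$ has norm at most
\[
2(2d)^R\,2^{-n/32}e^{2L^4R}\|\psi\|\le e^{-n/100}\|\psi\| .
\]
Here we used $2L^4R\le n/100$ and $(2d)^R=e^{o(n)}$. This proves \eqref{eq:tail}.

\emph{Step 3: An approximate intertwiner.} The \emph{load} of $T$ in $\cP$ is the largest number of rows of a single block that $T$ meets. Define $V:\mathcal H_0\to\mathcal H_1$ by
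\[
(V\psi)(\cP,y)=\sum_{T\text{ of load}<k/2\text{ in }\cP}\hat\psi(T)\chi_T(y).
\]
The symmetric difference of two sets in this sum meets fewer than $k$ rows of every block. The characters in the sum are therefore orthonormal under the planted law given $\cP$. Hence $V$ is a contraction, even for each fixed $\cP$, and
\begin{equation}\label{eq:vacuum}
Vv_0=v_1,\qquad V^\dagger v_1=v_0 .
\end{equation}

Write $[X,V]=XV-VX$. Multiplication by an entry of $y$ changes the load by at most one. Since $\alpha_j$ is linear in $y$, the operator $[\alpha_j,V]$ for fixed $\cP$ annihilates all terms of load less than $k/2-1$. Its norm is at most $2\kappa nm\le2\sqrt d$. Therefore
\[
\|[\alpha_j,V]\psi\|^2\le4d\sum_T\|\hat\psi(T)\|^2\,\Prob(T\text{ has load}\ge k/2-1\text{ in }\cP).
\]
If $|T|\le n/16$, then $T$ meets at most a sixteenth of the rows. A union bound over the blocks and over subsets of positions in a block bounds the probability above by
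\[
n\,2^k\,16^{-(k/2-1)}\le16d^{-9}.
\]
Together with \eqref{eq:tail}, this gives $\|[\alpha_j,V]\psi\|\le9d^{-4}\|\psi\|$ for $\psi\in e^{it\alpha_j}\cF_R$ and $|t|\le1$. We now use
\[
[e^{\pm i\alpha_j},V]=\pm i\int_0^1e^{\pm i(1-t)\alpha_j}\,[\alpha_j,V]\,e^{\pm it\alpha_j}\,dt .
\]
Since $V$ commutes with $Y_j$ and $Y_j^\dagger$, it follows from \eqref{eq:Z} that
\begin{equation}\label{eq:intertwine}
\|[Z_j,V]\psi\|\le18d^{-4}\|\psi\|\le d^{-3}\|\psi\|\qquad(\psi\in\cF_R).
\end{equation}

\emph{Step 4: The matrices.} The space $\cF=\cF_d$ is invariant under every $Z_j$, and from now on we restrict to it. Put $s=3(\log d)/R=\cO(L^{13}/d)$. Let $E$ act as the scalar $e^{sq}$ on $\cF_q\ominus\cF_{q-1}$, where $\cF_{-1}=\{0\}$.

Each $Z_j$ is Hermitian and maps $\cF_q$ into $\cF_{q+1}$. It is therefore block tridiagonal for this decomposition, and each of its off-diagonal bands has norm at most $1$. Hence
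\begin{equation}\label{eq:conjugate}
\|EZ_jE^{-1}-Z_j\|\le(e^s-1)+(1-e^{-s})\le3s .
\end{equation}
Splitting a vector into its components in $\cF_R$ and $\cF\ominus\cF_R$, we deduce from \eqref{eq:intertwine} that
\begin{equation}\label{eq:corner}
\|[Z_j,V]E^{-1}\|\le d^{-3}+2e^{-sR}=3d^{-3}.
\end{equation}
On $\mathcal H_1\oplus\cF$, define
\[
B_j=\begin{pmatrix}I&-dV\\0&E\end{pmatrix}\begin{pmatrix}Z_j&0\\0&Z_j\end{pmatrix}\begin{pmatrix}I&-dV\\0&E\end{pmatrix}^{-1}
=\begin{pmatrix}Z_j&d\,[Z_j,V]E^{-1}\\0&EZ_jE^{-1}\end{pmatrix}.
\]
These are commuting involutions. By \eqref{eq:conjugate} and \eqref{eq:corner}, each is within $3s+3d^{-2}$ of a Hermitian matrix. The upper right block of $p(B)$ is $d\,[p(Z),V]E^{-1}$. Taking $e_1=(v_1,0)$ and $e_0=(0,v_0)$, we obtain \eqref{eq:model} from \eqref{eq:spectral}, \eqref{eq:vacuum} and $E^{-1}v_0=v_0$.
\end{proof}

\subsubsection{Application to Circuits}
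The output of a short circuit cannot be large on almost Hermitian matrices.

\begin{lem}\label{lem:matrices}
Let $\Psi$ be the output of a circuit with $Q$ uploads, at any noise level. If $X_1,\dots,X_d$ are commuting matrices with $\|\operatorname{Im}X_j\|\le s$, then $\|\Psi(X_1,\dots,X_d)\|\le2e^{2Qs}$.
\end{lem}

\begin{proof}
We have $O(\bs\theta+\xi\bs1)=O(\xi\bs1)O(\bs\theta)$. A noisy output is thus an average of noiseless outputs, and we may assume $\eta=0$. Then $\Psi/2$ is a matrix entry of a product of constant unitaries and $2Q$ factors $O(\pm\bs\theta)$. Substituting $X_j$ for $\theta_j$ is an algebra homomorphism on trigonometric polynomials, so it may be carried out in each factor separately. It turns $O(\pm\bs\theta)$ into a block diagonal matrix with blocks $I$ and $\exp(\pm i\sigma_X\otimes X_j)$. Each block has norm at most $e^s$.
\end{proof}

\begin{prop}\label{prop:dimension}
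For every sufficiently large $d$ there is a function $f$ on $\R^d$, bounded by $1$ together with all its partial derivatives, with the following property. Any circuit that approximates $f$ to accuracy $1/4$ on $[1/4,3/4]^d$ makes $\Omega(d^{3/2}/\log^{14}d)$ uploads.
\end{prop}

\begin{proof}
By fixing at most half of the coordinates at $1/2$, we may assume that $d=2^L$. Take $F$ and $\tau\le1/4$ from Lemma \ref{lem:function}, and put $f(\bs x)=F((\bs x-\frac12\bs1)/\tau)$. This function is bounded by $1$ on $\R^d$, and its frequencies lie in $[-1,1]^d$. Repeated use of Bernstein's inequality bounds all its partial derivatives by $1$.

Consider the inputs $\bs x=\frac12\bs1+\tau b$ with $b\in\{\pm1\}^d$. Their angles have the form $\theta_j=\theta_*+\beta b_j$, with real constants $\theta_*$ and $|\beta|\le2\tau$. Given an approximating circuit, let $p$ be the multi-affine polynomial that equals $\Psi(\theta_*\bs1+\beta b)$ on $\{\pm1\}^d$. Then $|p-F|\le1/4$ on $\{\pm1\}^d$, so $\int p\,d\mu_1-\int p\,d\mu_0\ge1$.

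The matrices of Lemma \ref{lem:model} are simultaneously diagonalizable with eigenvalues $\pm1$. Therefore $p(B)=\Psi(X_1,\dots,X_d)$ for $X_j=\theta_*I+\beta B_j$. By \eqref{eq:model} and Lemma \ref{lem:matrices},
\[
d\le\|p(B)\|\le2\exp\big(\cO(Q\tau L^{13}/d)\big)=2\exp\big(\cO(QL^{15}/d^{3/2})\big).
\]
Taking logarithms gives $Q=\Omega(d^{3/2}/L^{14})$.
\end{proof}

\subsection{Optimal Approximation Rates}\label{rates}
We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $r\ge2$ be an integer and let $\gamma\ge1$. There are constants $c,C>0$ such that, for all $d\ge1$, $0<\eps\le1/4$ and $0\le\eta\le1$,
\begin{align*}
Q_\eta(\cK_d,\eps)&\le C\Big(d^{3/2}+\Big(\frac d\eps\Big)^{1/r}+\eta d^2+\frac{\eta\,(d/\eps)^{2/r}}{\log(1/\eps)}\Big),\\
Q_\eta(\cK_d,\eps)&\ge c\Big(\frac{d^{3/2}}{\log^{14}(2d)}+\Big(\frac d\eps\Big)^{1/r}+\eta d^2+\frac{\eta\,(d/\eps)^{2/r}}{\log(1/\eps)}\Big).
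\end{align*}
Moreover,
\[
Q_{\mathrm{inc}}(\cK_d,\eps)=\Theta\Big(d^2+\frac{(d/\eps)^{2/r}}{\log(1/\eps)}\Big).
\]
\end{thm}

\begin{proof}
Combine Propositions \ref{prop:upper}, \ref{prop:diagonal} and \ref{prop:dimension}. For bounded $d$, the first term of the lower bound is already covered by Proposition \ref{prop:diagonal}.
\end{proof}

\begin{remark}
The two bounds on $Q_\eta$ agree up to a constant factor whenever $\eta\ge d^{-1/2}$ or $\eps\le d^{1-3r/2}$. In all cases their ratio is $\cO(\log^{14}(2d))$.
\end{remark}

The space $X^{2,\infty}([0,1]^d)$ of \cite{ay} consists of the functions that vanish on the boundary of $[0,1]^d$ and satisfy $D^{\bs k}f\in L^\infty$ for $\|\bs k\|_\infty\le2$. Such functions obey $\|f\|_\infty\le8^{-d}\|D^{(2,\dots,2)}f\|_\infty$. The ball with $\gamma=1$ therefore shrinks to zero as $d$ grows, and a larger $\gamma$ is needed to pose a nontrivial problem.

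\begin{cor}\label{cor:ay}
Let $r=2$ and $\gamma\ge8$. Theorem \ref{thm:main} remains true with $\cK_d$ replaced by
\[
\{f\in X^{2,\infty}([0,1]^d):\ \|D^{\bs k}f\|_\infty\le\gamma^{\|\bs k\|_1}\text{ whenever }\|\bs k\|_\infty\le2\}.
\]
\end{cor}

\begin{proof}
Extend $f$ to $[-1,1]^d$ as an odd function of each variable. Neither $f$ nor its normal derivative jumps across a coordinate hyperplane. The extension therefore lies in $\cK_d$, which gives the upper bounds.

Let $\chi$ equal $\sin2\pi t$ on $[0,1/4]$, $1$ on $[1/4,3/4]$, and $\sin2\pi(1-t)$ on $[3/4,1]$. Multiply the functions in \eqref{eq:tests} and in Proposition \ref{prop:dimension} by $\prod_j\chi(x_j)$. The products vanish on the boundary. By Leibniz's rule, their derivatives with $\|\bs k\|_\infty\le2$ are bounded by $(1+2\pi)^{\|\bs k\|_1}\le\gamma^{\|\bs k\|_1}$. They are unchanged on $[1/4,3/4]^d$, which contains all the inputs at which these functions were tested. Finally, $\prod_j\chi(x_j)$ itself shows that at least one upload is needed.
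\end{proof}

The expansion of Section \ref{expansion} also gives a Jackson theorem with the sharp dependence on the dimension.

\begin{thm}\label{thm:jackson}
The least $D$ such that every $f\in\cK_d$ is within uniform distance $\eps$ of an algebraic polynomial of total degree at most $D$ satisfies $D=\Theta\big(d+(d/\eps)^{1/r}\big)$.
\end{thm}

\begin{proof}
Smooth $f$ with error $\eps/6$, and apply Proposition \ref{prop:expansion} with $n_0=1$. For $\bs\ell\in\mathcal A$, the total degree of $G_{\bs\ell}$ in $\bs x$ is at most
\[
d+\sum_{j=1}^JM_jn_j=\cO\Big(d+\sum_{j=1}^J\big(dn_j^{1-r}+(J+1-j)n_j\big)\Big)=\cO(d+N),
\]
by \eqref{eq:M} and \eqref{eq:J}. Conversely, $D\ge1$, and the count of zeros in the proof of Proposition \ref{prop:diagonal} gives $D=\Omega(d+N)$.
\end{proof}

Finally, we show that the additive form of these bounds depends on mixed smoothness.

\begin{prop}\label{prop:sobolev}
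For every $\eta$, we have $Q_\eta(\cS_d,\eps)=\Omega(d^{3/2}\eps^{-1/r})$. For $r=2$ and $\eta=0$, this is the exact order.
\end{prop}

\begin{proof}
Fix a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. A partial derivative of $\psi(\|\bs x\|_2^2)$ of order at most $r$ involves at most $r$ variables, so it is bounded independently of $d$. Let $\rho=C\eps^{1/r}$ with $C$ sufficiently large, and let $\mathcal N$ be a maximal $2\rho$-separated subset of $[-1,1]^d$ in the Euclidean metric. For every choice of signs, the function
\[
\sum_{\bs c\in\mathcal N}\pm2\eps\,\psi(\|\bs x-\bs c\|_2^2/\rho^2)
\]
belongs to $\cS_d$. Balls of radius $2\rho$ about $\mathcal N$ cover the cube, so a comparison of volumes gives $|\mathcal N|\ge(c\sqrt d/\rho)^d$.

If $Q$ uploads suffice, the outputs realize every sign pattern on $\mathcal N$. They lie in a space of trigonometric polynomials of dimension at most $2^d\binom{2Q+d}d\le(2e(1+2Q/d))^d$, and this dimension must be at least $|\mathcal N|$. Hence $d+2Q=\Omega(d^{3/2}\eps^{-1/r})$. Since $\cK_d\subseteq\cS_d$, we also have $Q=\Omega(d)$, and the lower bound follows.

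For $r=2$ and $\eta=0$, smooth $f$ with error $\eps/2$. Estimate each angle by Lemma \ref{lem:phase} with $\delta=c\sqrt{\eps/d}$, and return $G(\varphi_1,\dots,\varphi_d)$. Applying \eqref{eq:taylor} to one variable at a time bounds the bias by $\cO(d\delta^2)$, which is at most $\eps/2$ for small $c$. The cost is $\cO(d/\delta)$.
\end{proof}

\section{Conclusion}\label{conclusion}
We have determined how often a quantum circuit must read its input to approximate a Korobov function, jointly in the dimension, the accuracy and the noise level, up to a power of $\log d$ in one term. At constant accuracy there are three distinct scales: degree $d$ for polynomials, about $d^{3/2}$ uploads for coherent circuits, and $d^2$ uploads for incoherent ones. These bounds concern the uploads in one run. The gates that do not depend on the input are assumed noiseless and are not counted.

The following questions remain open.
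\begin{enumerate}
\item[(i)] \textbf{The Logarithmic Gap:} We have not optimized the exponent $14$, and we do not know whether $Q_0(\cK_d,1/4)=\Theta(d^{3/2})$.
\item[(ii)] \textbf{Average Error:} The upper bounds hold for $L^p$ error with respect to any probability measure. The lower bounds use special inputs, so the order for uniformly distributed inputs may be smaller.
\item[(iii)] \textbf{Low Smoothness:} The weight $w_0=1+\cO(n_0^{-2})$ uses second derivatives. The case $r<2$ requires a different estimator.
\item[(iv)] \textbf{Other Noise Models:} Our estimators are calibrated to a known value of $\eta$. It is natural to ask for the optimal rates when only an upper bound on $\eta$ is known, or when all gates are noisy.
\end{enumerate}

\end{document}
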